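# The Price of Task Dependencies in Computational Offloading with Unknown Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—A computational offloading system runs each task on one of $m$ local processors or pays a known cost to send it to a remote cloud. For independent tasks with unknown processing times, Champati and Liang gave $O(\sqrt m)$-competitive algorithms for minimizing the makespan plus the offloading cost. We ask what can be achieved when the tasks form a precedence graph. When the remote processing time is negligible, we show that the optimal deterministic competitive ratio is exactly $1+\sqrt m$ for every $m\ne2$, and $5/2$ for $m=2$. It is attained by a Metered-One-Restart (MOR) algorithm that needs no advance knowledge of the graph. The lower bound holds even if the graph is known and restarts are unlimited. For any remote speed, we determine the optimal deterministic and randomized ratios up to constant factors. Finally, again for negligible remote processing time, we study known graphs with $n$ tasks. The optimal ratio on forests is $\Theta(\log n/\log\log n)$ when $m\ge n$, whereas on series-parallel graphs it is polynomial in $\min\{m,n\}$, even with randomization.

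**Index Terms**—Computational offloading, precedence constraints, task restart, semi-online algorithms, competitive ratio

## 1 Introduction

A scheduler with access to a remote cloud can pay to shorten its schedule. When processing times are unknown, a natural policy is to try each task locally, and to cancel and offload it if it runs too long. Champati and Liang [1] developed this idea into the Greedy-One-Restart (GOR) algorithm. GOR cancels a task when its run time exceeds its offloading cost multiplied by an estimation factor $\eta$. With $\eta$ of order $\sqrt m$ and negligible remote processing time, GOR is $O(\sqrt m)$-competitive for independent tasks.

Many applications consist of dependent tasks. The value of offloading a task then depends on the work waiting behind it, which is also unknown. One might expect a good scheduler to inspect the graph or to probe tasks repeatedly. We therefore ask: *how much is lost by a timeout rule that ignores the graph and restarts each task only once?*

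For deterministic scheduling with a very fast cloud, nothing is lost in the worst case. We give each running task a meter and offload the task when the meter reaches its cost. The meter has two rates, and the choice between them depends only on whether some task is waiting for a local processor. This rule is exactly optimal.

Let $\rho$ be the ratio of remote to local processing time. Our contributions are as follows.

- For $\rho=0$ and any precedence graph, MOR has competitive ratio $1+\max\{\sqrt m,\,2-\frac1m\}$. For every $m$, no deterministic algorithm does better, even on a known out-forest with unit costs.
- For every $\rho\ge0$, the optimal ratio is $\Theta(1+\min\{\sqrt m,1/\rho\})$, with or without randomization or knowledge of the graph.
- These lower bounds use graphs of superpolynomial size, so we also bound the number of tasks $n$. For $\rho=0$, the optimal ratio is $\Theta(\lambda(\min\{m,n\}))$ on in-forests and $\Theta(\min\{\sqrt m,\lambda(n)\})$ on known out-forests, where $\lambda(x)=\Theta(\log x/\log\log x)$.
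- This improvement fails when forks and joins are combined. For $\rho=0$, every randomized algorithm has ratio $\Omega(\min\{m,n\}^{1/80})$ on known series-parallel graphs.

Section 2 reviews related work, Section 3 gives the model, and Section 4 bounds the offline optimum. Sections 5 and 6 treat negligible and general $\rho$. Section 7 studies structured graphs, and Section 8 concludes.

## 2 Related Work

### 2.1 Makespan Plus Offloading Cost

For independent tasks with known processing times and $\rho=0$, our problem is multiprocessor scheduling with rejection [2]. For unknown processing times, $\rho=0$ and $m\ge2$, the ratio proved for GOR under the sum objective is $2+4\sqrt{2m}$. For general $\rho$, [1] obtains $O(\sqrt m)$ using two restarts. We improve the first bound and remove the second restart, while allowing arbitrary dependencies. We make no optimality claim for independent tasks when $m\ge2$.

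The timeout idea comes from [1] and, for a single task, from ski rental [3]. With known processing times, $\rho=0$ and unlimited processors, our problem is a form of the discrete time-cost tradeoff problem [4], [5].

### 2.2 Online Scheduling of Task Graphs

Square-root bounds are known for precedence constraints on related machines [6], [7]. The closest results concern $m$ CPUs and $k$ GPUs, where a task and its processing times are revealed when its predecessors finish. Amaris et al. [8] gave a $4\sqrt{m/k}$-competitive algorithm for the makespan. Canon et al. [9] improved this to $2\sqrt{m/k}+1$ and proved a lower bound of $\sqrt{m/k}$. They also studied restarts and partial information about the graph.

The order $\sqrt m$ is thus familiar from neighboring models. We borrow from [9] the adversary that places all future work behind the last task to finish a round. To obtain an exact constant, we add a two-rate algorithm, and an adversary that adapts the task lengths and balances total work against path length.

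Garg et al. [10] studied known graphs with unknown processing times under completion-time and flow-time objectives. Our out-forest rule uses their idea of passing weight from unfinished tasks to running ancestors.

## 3 System Model

### 3.1 Processing, Dependencies, and Cost

There are $m$ identical local processors and one remote processor. Task $j$ takes time $u_j\ge0$ locally and $\rho u_j$ remotely. Offloading it incurs a weighted cost $a_j>0$. When $\rho=0$, an offloaded task completes immediately.

The $n$ tasks form a directed acyclic graph. An unfinished task is *available* when all its predecessors have completed, and only available tasks may be run or offloaded. In an *out-forest*, each task has at most one immediate predecessor. In an *in-forest*, each has at most one immediate successor.

A schedule with makespan $C$ and total weighted offloading cost $\Gamma$ has total cost
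$$\Upsilon=C+\Gamma .$$
We write $\Upsilon^*=C^*+\Gamma^*$ for an optimal offline schedule and $X$ for the set of tasks it offloads.

### 3.2 Semi-online Scheduling

The value $u_j$ is revealed only when task $j$ completes. Simultaneous events are handled one at a time. An algorithm is $c$-competitive if $\mathbb E[\Upsilon]\le c\,\Upsilon^*$ on every fixed instance.

Unless stated otherwise, our algorithms learn of a task and its cost only when it becomes available. Our lower bounds allow the algorithm to know the graph and all costs at time zero, and to restart, preempt or replicate tasks without limit. They rely only on the fact that a task that is not offloaded needs $u_j$ units of both elapsed time and local processor time.

For randomized lower bounds we use Yao's principle [11]. It suffices to give a distribution of instances on which every deterministic algorithm satisfies $\mathbb E[\Upsilon]\ge c\,\mathbb E[\Upsilon^*]$.

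## 4 Preliminary Analysis

Define
$$\eta=\max\Big\{\sqrt m,\ 2-\frac1m\Big\},\qquad \phi=\frac1\eta,\qquad \psi=\frac{1-\phi}{m-1},$$
with $\psi=1$ when $m=1$. For $m\ge3$, we have $\phi=1/\sqrt m$ and $\psi=1/(m+\sqrt m)$. For every $m$,
$$\phi+(m-1)\psi=1,\qquad \psi\le\phi\le(1+\eta)\psi,\qquad \eta m\psi\ge1. \tag{1}$$
These relations are immediate for $m=1$. For $m\ge2$, the three inequalities are equivalent to $\eta\le m$, $\eta^2\ge m$ and $\eta\ge2-1/m$, respectively.

**Lemma 1.** *Let $P$ be a directed path. Set $\pi_j=\phi$ for $j\in P$ and $\pi_j=\psi$ otherwise. Then*
$$\sum_j\min\{\pi_ju_j,a_j\}\le\Upsilon^*.$$

*Proof.* We have $\sum_{j\in P\setminus X}u_j\le C^*$ and $\sum_{j\notin X}u_j\le mC^*$. Multiply these by $\phi-\psi$ and $\psi$ and add them. By (1), $\sum_{j\notin X}\pi_ju_j\le C^*$. The tasks in $X$ contribute at most $\Gamma^*$. ∎

We also use Graham's path construction [12]. Given a schedule and a task $j$, move repeatedly to the immediate predecessor that completed last. We call the result the *critical path to $j$*. At every time before $j$ completes, exactly one task on this path is available.

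## 5 The Case of Negligible ρ

### 5.1 MOR Algorithm Description

Call a time *congested* if an available task is waiting for a local processor, and *clear* otherwise. At a clear time, one running task lies on the critical path, and Lemma 1 values its processing at the higher rate $\phi$. At a congested time, the critical task may be waiting. MOR therefore offloads more reluctantly under congestion.

**Algorithm 1: Metered-One-Restart (MOR)**

1. Whenever a local processor is idle and an unstarted task is available, start that task with its meter at zero.
2. Increase the meter of every locally running task at rate $\psi$ at congested times and at rate $\phi$ at clear times.
3. When the meter of an unfinished task $j$ reaches $a_j$, cancel the task and offload it.
4. Run offloaded tasks to completion in order of arrival, without unnecessary idling.

Each task is restarted at most once. In these terms, the timeout of GOR is a meter with constant rate.

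### 5.2 MOR Competitive Ratio Analysis

We include the case $\rho>0$ for use in Section 6.

**Theorem 1.** *On every precedence graph, MOR is $(1+\eta)$-competitive for $\rho=0$, and $(2+\eta+\rho m)$-competitive for $\rho>0$.*

*Proof.* Let $P$ be the critical path to the last task to complete, and define $\pi_j$ as in Lemma 1. At time $t$, let $f(t)$ be the meter rate and $\nu(t)$ the number of locally running tasks. Put
$$g(t)=\sum_{j\text{ running locally}}\min\{f(t),\pi_j\}.$$
Task $j$ runs locally for at most $u_j$, and its meter never exceeds $a_j$. It therefore contributes at most $\min\{\pi_ju_j,a_j\}$ to $\int g$. Also, the cost of an offloaded task equals its final meter reading. Hence
$$\int_0^C g\,dt\le\Upsilon^*,\qquad \Upsilon\le\int_0^C(1+\nu f)\,dt. \tag{2}$$

Let $b(t)$ be $1$ if the remote processor is busy and $0$ otherwise. We claim that
$$1+\nu f\le(1+\eta)g+b. \tag{3}$$

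**Case 1:** The time is congested. Then $\nu f=g=m\psi$, and (3) follows from $\eta m\psi\ge1$.

**Case 2:** The time is clear and $b=0$. The available task of $P$ is running locally, so $g=\phi+(\nu-1)\psi$. Since $1+\phi=(1+\eta)\phi$, (1) gives
$$1+\nu\phi=(1+\eta)\phi+(\nu-1)\phi\le(1+\eta)g.$$

**Case 3:** The time is clear and $b=1$. Then $g\ge\nu\psi$, so $\nu\phi\le(1+\eta)g$.

By (2) and (3), $\Upsilon\le(1+\eta)\Upsilon^*+\int b$. The last integral is zero when $\rho=0$. Otherwise it is at most
$$\rho\sum_{j\in X}u_j+\rho\sum_{j\notin X}u_j\le(1+\rho m)C^*.\qquad∎$$

### 5.3 A Matching Lower Bound for Every m

**Theorem 2.** *For $\rho=0$ and every $m\ge1$, no deterministic algorithm has competitive ratio below $1+\eta$, even on known out-forests with all $a_j=1$.*

*Proof.* For $m=1$, use one task. If the algorithm would offload it at time $t$, let its length decrease to $t$ from above. The ratio tends to $(t+1)/\min\{t,1\}\ge2$. An algorithm that never offloads has unbounded ratio.

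Now let $m\ge2$ and $r=1+\eta$. Fix a small $\delta>0$ and a large integer $N$. Constants in $O(\cdot)$ may depend on $m$ and $\delta$, but not on $N$. Write $t^+$ for the least multiple of $\delta$ strictly greater than $t$.

**Rounds.** A round is played on $h$ tasks that become available together, and time is measured from that moment. A task offloaded at time $t<rh$ is assigned length $t^+$. Every task not offloaded before time $rh$ is assigned length $(rh)^+$. These choices are consistent with everything the algorithm has observed.

The last of the $h$ tasks to complete is the *pivot*, and its completion ends the round. All descendants of the other tasks get length zero.

The *charge* of a round is its duration plus the cost paid for its tasks. Let $u$ be the largest length assigned in the round. Either all $h$ tasks are offloaded and the round lasts at least $u-\delta$, or it lasts at least $rh$. Thus
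$$\text{charge}\ge1,\qquad \text{charge}\ge\min\{u+h,\ rh\}-\delta. \tag{4}$$

**Stage 1.** This stage ends with the completion of a *final pivot*, which is followed by a chain of $N^2$ tasks. Let $A_1$ be the algorithm's elapsed time plus cost in this stage.

We construct a partial offline schedule whose time plus cost is $S$. It completes the final pivot. Apart from the chain and zero-length tasks, it leaves only available *deferred* tasks, each of length $O(1)$, with total length $V=O(N)$. We will ensure that
$$A_1\ge N,\qquad A_1\ge r(S+\psi V)-\delta N-O(1). \tag{5}$$

*Case $m\ge3$.* Put $s=\sqrt m$ and $k=\lceil s\rceil$, so that $r=1+s$ and $r\psi=1/s$. Take the complete $k$-ary out-forest with $k$ roots and $N$ levels, and append a chain of $N^2$ tasks to each leaf. Play $N$ rounds, first on the roots and then on the children of the preceding pivot. The offline schedule handles the rounds in order, according to their values of $u$.

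(a) If $u>sk$, it offloads all $k$ tasks. By (4), the charge is at least $rk-\delta$.

(b) If $s<u\le sk$, it offloads the pivot and defers the other tasks. This adds at most $r+(k-1)u/s$ to $r(S+\psi V)$. The charge is at least $u+k-\delta$, and
$$u+k-r-\frac{(k-1)u}{s}=(s+1-k)\Big(\frac us-1\Big)\ge0 .$$

(c) For each value $u\le s$, group the rounds with that value, in order, into batches of $m-1$. In each of the first $m-k$ rounds of a batch, offload the pivot and hold back the other $k-1$ tasks. In each of the last $k-1$ rounds, run the round's $k$ tasks in parallel with $m-k$ held tasks, taking time at most $u$.

This completes all $(m-k)(k-1)$ held tasks and adds at most $m-k+(k-1)u$ to $S$. The charge of the batch is at least $(m-1)(u+k-\delta)$, and
$$(m-1)(u+k)-r\big[m-k+(k-1)u\big]=r(k-s)(s-u)\ge0 .$$
There are at most $s/\delta$ such values of $u$, so only $O(1)$ rounds belong to incomplete batches. Offload all their tasks.

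Summing over the rounds proves (5).

*Case $m=2$.* Here $r=5/2$ and $r\psi=5/6$. Take $N$ roots, each followed by a chain of $N^2$ tasks. Let $t_j$ be the total local processor time spent so far on root $j$. Assign it length $t_j^+$ if it is offloaded while $t_j<5$, and length $5^+$ if $t_j$ reaches $5$. The last root to complete is the final pivot. The other chains get length zero.

The stage lasts at least $\frac12\sum_jt_j$. Each root therefore contributes to $A_1$ at least $1$, and at least $\min\{u_j/2+1,\ 5/2\}-\delta$. Offline, offload the final pivot and every root with $u_j>3$, and defer the others. Since $u/2+1\ge5u/6$ for $u\le3$, (5) follows.

**Stage 2.** Put $B=V/(m-1)$. Play rounds with $h=1$ along the chain after the final pivot. Call a task *short* if its length is at most $\eta$, and *long* otherwise. Stop when the short tasks have total length at least $B$, or when the chain ends. Any remaining chain tasks get length zero.

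Suppose this takes $N_2$ rounds, with $Q$ long tasks and with short tasks of total length $B'\le B+\eta$. A short task satisfies $u+1\ge r\phi u$. By (4), the total charge $A_2$ of this stage satisfies
$$A_2\ge N_2,\qquad A_2\ge r(\phi B'+Q)-\delta N_2. \tag{6}$$

Offline, run the short tasks on one processor and offload the long ones. Meanwhile, list-schedule the deferred tasks on the other $m-1$ processors. Finish with the zero-length tasks. This gives
$$\Upsilon^*\le S+Q+B+O(1).$$
We have $\psi V=(1-\phi)B$ and $\Upsilon\ge A_1+A_2\ge N+N_2$. Adding (5) and (6) therefore yields
$$(1+\delta)\Upsilon\ge r\Upsilon^*-r\phi\max\{B-B',0\}-O(1).$$
If $B'\ge B$, the error terms are $O(1)$ and $\Upsilon\ge N$. Otherwise the chain was exhausted, so $\Upsilon\ge N^2$, while the error terms are $O(N)$. In both cases
$$\frac{\Upsilon}{\Upsilon^*}\ge\frac{r}{1+\delta+O(1/N)}.$$
Let $N\to\infty$ and then $\delta\to0$. ∎

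Theorems 1 and 2 show that, for $\rho=0$, the optimal deterministic ratio is $1+\sqrt m$ when $m\ne2$ and $5/2$ when $m=2$.

## 6 The Case of General ρ

We first give a lower bound that also covers randomized algorithms.

**Lemma 2.** *Let $k\ge1$ be an integer with $k^2\le m$ and $k\rho\le1$. On the complete $k$-ary out-forest with $k$ roots, $k$ levels and unit costs, every randomized algorithm has ratio at least $(k+1)/6$.*

*Proof.* Choose a root-to-leaf path uniformly at random. Its tasks and their siblings have length $k$, where the roots count as siblings. All other tasks have length zero.

Offline, offload the path at cost $k$ and in time $\rho k^2\le k$. Then run the $k(k-1)\le m$ siblings in parallel. Hence $\Upsilon^*\le3k$.

Fix a deterministic algorithm. Round $i$ lasts from the availability of the $i$th path task to its completion. Given the history at the start of the round, the path task is uniform among its group of $k$ siblings. Rank the group by completion order in the run where all its descendants have length zero. The actual run agrees with that run until the path task completes, and the rank $q$ of the path task is uniform on $\{1,\dots,k\}$.

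Either the first $q$ siblings to complete were all offloaded, or the round lasted at least $k\ge q$. Each round thus contributes at least $(k+1)/2$ to $\mathbb E[\Upsilon]$, and there are $k$ rounds. ∎

**Theorem 3.** *For all $m\ge1$ and $\rho\ge0$, the optimal competitive ratio on general precedence graphs is $\Theta(1+\min\{\sqrt m,1/\rho\})$, for both deterministic and randomized algorithms. The upper bound needs at most one restart per task and no advance knowledge of the graph.*

*Proof.* If $\rho<1/\sqrt m$, Theorem 1 gives ratio at most $3+2\sqrt m$.

Otherwise, use local list scheduling and never offload. At every time, either all local processors are busy or a critical-path task is running. The total work is at most $(m+1/\rho)C^*$, and every path has length at most $\max\{1,1/\rho\}C^*$. The ratio is therefore at most
$$1+\frac1{\rho m}+\max\{1,1/\rho\}\le2+\max\{1,1/\rho\}.$$

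For the lower bound, apply Lemma 2 with $k=\lfloor\min\{\sqrt m,1/\rho\}\rfloor$ when $\rho\le1$. For $\rho>1$, the trivial bound $1$ suffices. ∎

## 7 Extensions to Structured Graphs

Throughout this section, $\rho=0$. For $x\ge1$, let $\lambda(x)$ be the largest positive integer $J$ with $J^J\le x$.

### 7.1 Forests

Give each task a weight $w_j$. In an in-forest, set $w_j=1$. In a known out-forest, let $w_j$ be the number of leaves in the subtree rooted at $j$. Let $W(t)$ be the total weight of the available tasks. In both cases, $W(t)$ is nonincreasing.

*Shared-MOR* is Algorithm 1 with different meter rates. A running task $j$ has rate $1/m$ at congested times and $w_j/W(t)$ at clear times.

**Lemma 3.** *Shared-MOR is $(4\lambda(x)+6)$-competitive, where $x=\min\{m,n\}$ for in-forests and $x$ is the number of leaves for known out-forests.*

*Proof.* Assume $\Upsilon^*>0$, since otherwise all lengths are zero. The meter rates always sum to $1$, so $\Upsilon\le2C$. Task $j$ runs for at most $\min\{u_j,ma_j\}$ congested time. The total congested time is thus at most $\frac1m\sum_j\min\{u_j,ma_j\}\le\Upsilon^*$.

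Suppose the total clear time exceeds $2J\Upsilon^*$ for an integer $J\ge1$. For $e=0,\dots,J$, let $t_e$ be a clear instant preceded by exactly $2e\Upsilon^*$ clear time, and put $W_e=W(t_e)$. Then $W_0\le x$ and $W_J\ge1$.

For each $e\ge1$, there are $W_e$ paths that each contain an available task at all times before $t_e$, with task $j$ lying on at most $w_j$ of them. In an out-forest, take the paths from the roots to the leaves unfinished at $t_e$. In an in-forest, take the critical paths to the tasks available at $t_e$. These are disjoint, because incomparable tasks of an in-forest have no common ancestor.

On any one path, the tasks outside $X$ run for at most $C^*\le\Upsilon^*$ in total. Each of these paths therefore runs tasks of $X$ during at least $\Upsilon^*$ of the clear time in $[t_{e-1},t_e)$. In that interval, the meters of $X$ gain at least $\Upsilon^*W_e/W_{e-1}$. Their total gain is at most $\Gamma^*\le\Upsilon^*$. By the AM–GM inequality,
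$$1\ge\sum_{e=1}^J\frac{W_e}{W_{e-1}}\ge J\Big(\frac{W_J}{W_0}\Big)^{1/J}\ge Jx^{-1/J}.$$
Hence $J\le\lambda(x)$. The clear time is at most $2(\lambda(x)+1)\Upsilon^*$, and the lemma follows. ∎

**Lemma 4.** *Let $L\ge1$ be an integer and $m\ge L^L$. On $L^L$ known disjoint chains of $L$ tasks each, every randomized algorithm has ratio at least $L/16$.*

*Proof.* Index the tasks of a chain by $i=0,\dots,L-1$, and give task $i$ cost $L^{i-L}$. Each chain $c$ independently draws a depth $d_c\in\{0,\dots,L\}$ with $\Pr(d_c\ge i)=L^{-i}$. Its task $i$ has length $1$ if $i\le d_c$, and length $0$ otherwise.

Offline, offload the tasks with $i<d_c$. The makespan is at most $1$, and the expected cost is $\sum_iL^L L^{-i-1}L^{i-L}=1$. Thus $\mathbb E[\Upsilon^*]\le2$.

Fix a deterministic algorithm. Let $p_i$ be the probability that it offloads task $i$ of chain $c$ given $d_c\ge i$, averaged over $c$. Then $\mathbb E[\Gamma]\ge\sum_ip_i$, so we are done if this sum is at least $L/2$.

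Otherwise, let $Z$ count the chains with $d_c=L$, and let $Y$ count the tasks of those chains that are not offloaded. The decision on task $i$ is made before any later task of its chain is available. Its probability is therefore unchanged if we condition on $d_c=L$ instead of $d_c\ge i$. Hence $\mathbb E[Y]=\sum_i(1-p_i)\ge L/2$.

We have $Y\le Z\min\{C,L\}$. Since $Z$ is binomial with mean $1$, we also have $\mathbb E[Z^2]\le2$. The Cauchy–Schwarz inequality gives $L^2/4\le2L\,\mathbb E[C]$, so $\mathbb E[C]\ge L/8$. ∎

**Theorem 4.** *For $\rho=0$ and at most $n$ tasks, the optimal deterministic and randomized ratios are $\Theta(\lambda(\min\{m,n\}))$ on in-forests, known or unknown, and $\Theta(\min\{\sqrt m,\lambda(n)\})$ on known out-forests.*

*Proof.* The upper bounds follow from Lemma 3 and Theorem 1. For the lower bounds, use Lemma 4 with $L=\lambda(\min\{m,n\})-1$, and Lemma 2 with $k=\min\{\lfloor\sqrt m\rfloor,\lambda(n)-1\}$. These instances have at most $L^{L+1}\le n$ and $k^{k+1}\le n$ tasks. If a parameter is zero, the corresponding bound is trivial. ∎

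### 7.2 Series-Parallel Graphs

We now show that known series-parallel graphs admit no ratio polylogarithmic in $n$.

Let $H_0(a)$ be one task of cost $a$. Let $H_{i+1}(a)$ consist of 64 parallel branches. Each branch has a *first block* $H_i(a/160)$, all of whose tasks precede a *second block* $H_i(4a/5)$. Thus $H_i(a)$ has $128^i$ tasks, of which at most $64^i$ are pairwise incomparable.

For the induction, we allow a scheduler to abandon a block.

**Lemma 5.** *For all $a,\tau>0$, there is a distribution of lengths on $H_i(a)$ with the following properties.*

*(i) For every outcome and every $\theta>0$, one can offload tasks of total cost at most $(22/25)^ia\tau/\theta$ so that every path has local processing time at most $\theta$.*

*(ii) Consider any randomized scheduler that has any number of processors and may quit at any moment. If it finishes or quits at time $D$, having paid $\Gamma$, then*
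$$\mathbb E\Big[\frac D\tau+\frac\Gamma a\Big]\ge\Pr(\text{it finishes}).$$

*Proof.* For $i=0$, give the task length $\tau$. For (i), offload it exactly when $\theta<\tau$. For (ii), finishing requires $D\ge\tau$ or $\Gamma\ge a$.

For $H_{i+1}(a)$, draw the first blocks independently with time parameter $2\tau/5$. Independently, choose one branch uniformly and draw its second block with time parameter $4\tau/5$. All other second blocks get length zero.

(i) The product of the cost and time parameters is $a\tau/400$ for a first block and $256a\tau/400$ for the chosen second block. Allow time $\theta$ for each unchosen first block. On the chosen branch, allow $\theta/17$ for the first block and $16\theta/17$ for the second. By induction, the total cost is at most
$$\Big(\frac{22}{25}\Big)^i\frac{a\tau}{400\,\theta}(63+17+272)=\Big(\frac{22}{25}\Big)^{i+1}\frac{a\tau}\theta .$$

(ii) Let $p$ be the probability of finishing. Phase 1 ends when the chosen first block completes or the scheduler quits. Let $D_1$ and $\Gamma_1$ be its duration and cost.

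Consider an auxiliary run with the same first blocks and random bits, in which every second block has length zero. Suppose it completes $K$ first blocks. Rank the first blocks by completion order, with unfinished blocks last in index order. The rank $q$ of the chosen branch is uniform on $\{1,\dots,64\}$ and independent of this run. The actual run agrees with it throughout Phase 1, so Phase 1 completes $\min\{q,K\}$ first blocks. Moreover,
$$\mathbb E[\min\{q,K\}\mid K]=\frac K{64}\Big(64-\frac{K-1}2\Big)\ge32\Pr(q\le K\mid K).$$
Finishing requires $q\le K$. Phase 1 therefore completes at least $32p$ first blocks in expectation.

Seen from one first block, Phase 1 is a randomized scheduler that may quit, because the other blocks and the choice of branch are independent of that block's lengths. Applying (ii) to all 64 first blocks and adding gives
$$160\,\mathbb E\Big[\frac{D_1}\tau+\frac{\Gamma_1}a\Big]\ge32p .$$

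Let $D_2$ and $\Gamma_2$ be the time and cost after Phase 1. The lengths in the chosen second block are independent of Phase 1, so (ii) for that block gives
$$\frac54\,\mathbb E\Big[\frac{D_2}\tau+\frac{\Gamma_2}a\Big]\ge p .$$
The two phases contribute at least $p/5$ and $4p/5$, which proves (ii). ∎

**Theorem 5.** *For $\rho=0$, every randomized algorithm has competitive ratio $\Omega(\min\{m,n\}^{1/80})$ on known series-parallel graphs with at most $n$ tasks.*

*Proof.* Take the largest $i$ with $128^i\le\min\{m,n\}$, and apply Lemma 5 with $a=\tau=1$. By (ii), $\mathbb E[\Upsilon]\ge1$. Since $m\ge64^i$, an offline schedule can start every task as soon as it is available. By (i) with $\theta=(22/25)^{i/2}$, we get $\Upsilon^*\le2(22/25)^{i/2}$. The theorem follows from $(25/22)^{1/2}>128^{1/80}$. ∎

## 8 Conclusion

For dependent tasks with unknown processing times and negligible remote processing time, a timeout rule with two rates and one restart is an optimal deterministic algorithm. Neither further restarts nor knowledge of the graph improves its worst-case ratio. When the number of tasks is polynomial in $m$, known forests admit an exponentially better ratio, while known series-parallel graphs can still force a polynomial one.

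We have determined the randomized ratio only up to a constant factor, and we have not optimized the exponent in Theorem 5. Both exact values remain open.
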